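\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{Feedforward and Recurrent Neural Networks:\\ The Hessian from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short derivation of the exact layer Hessians of a deep recurrent neural network. Naumov (2017) expressed them as sums of $t^{2}$ Kronecker products, where $t$ is the number of time steps. That theorem is false as printed. We give counterexamples and prove a corrected theorem for the same networks. The weight and bias Hessians keep their form, with different coefficients, while the feedback Hessian needs an additional term. The proof rests on the fact that a recurrent layer has an explicit inverse that involves no recursion. This gives one identity, whose first derivative is backward propagation through time and whose second derivative is the recursion for the Hessian.
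\end{abstract}

\section{Introduction}

Backward propagation became the standard way to compute gradients of feedforward (FNN) and recurrent (RNN) neural networks in the 1980s \cite{Rumelhart1986,Werbos1990}. Exact procedures for their second derivatives followed in the next decade \cite{Bishop1992,Pearlmutter1994,Pedersen1994}, with applications to optimization and pruning.

A fully connected layer maps $\mathbf{x}\in\mathbb{R}^{n}$ to
\[
\bz=\bff(\by),\qquad \by=W\mathbf{x}+\bb\in\mathbb{R}^{m},
\]
where $\bff$ applies a function $f:\mathbb{R}\to\mathbb{R}$ to each component. A recurrent layer also adds to $\by$ its own previous output, multiplied by a feedback matrix $U$. A network is a stack of $l$ layers, whose sizes $m$ and $n$ may vary with the level. We seek the gradients $G_w,G_u,G_b$ and Hessians $H_w,H_u,H_b$ of the squared error on one data sample, with respect to the parameters $W,U,\bb$ of one layer.

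For FNNs the matrix $H_w$ is a single Kronecker product, and the known proof is a direct use of the chain rule \cite{Botev2017,Dangel2020}. The main theorem of Naumov \cite[Theorem 2]{Naumov2017} concerns RNNs, where a parameter reaches the loss along many paths through levels and time. Its derivation unrolls these paths entry by entry and loses some of them. Bakker, Henry and Hodas \cite{Bakker2018} have pointed out that \cite{Naumov2017} omits the blocks that couple different layers. The errors corrected here lie in the blocks that it does treat.

Correct second derivatives can be obtained in several ways. One can differentiate entry by entry \cite{Pedersen1994,Bakker2018}. One can differentiate the backward pass \cite{Pearlmutter1994,Martens2012}, which in matrix form means differentiating the inverse of a block bidiagonal matrix \cite{Rahimi2026}. The shortest route known to us is the adjoint method of optimal control \cite{Dunn1989,LeCun1988,Mizutani2005}. There one introduces a multiplier for each state equation and chooses the multipliers so that the second variations of the states cancel. To reach a recursion between levels, one must then eliminate the first variations of the higher levels.

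We assume throughout that $f$ is twice differentiable at each number to which the forward pass applies it, as the formulas of \cite{Naumov2017} also require. The functions below are finite compositions, so they are twice differentiable at the points considered.

We use Taylor's formula and the chain rule in the following form. Let $L,N$ be constant matrices, let $J=\diag(\bff'(\by))$, and let $\circ$ be the component-wise product. Then the function $\by\mapsto\phi(L\by+N\bff(\by))$ has gradient $(L+NJ)^{T}\nabla\phi$ and Hessian
\begin{equation}
(L+NJ)^{T}\,\nabla^{2}\phi\,(L+NJ)+\diag\bigl((N^{T}\nabla\phi)\circ\bff''(\by)\bigr).
\label{chain}
\end{equation}
Unit coordinate vectors are denoted by $\be_j$. Matrices are vectorized by rows, so that
\begin{align}
(X\bp)^{T}B\,(X\bq)&=\vect(X)^{T}\,(B\otimes\bp\bq^{T})\,\vect(X),\label{kron1}\\
\bp^{T}XBX\bq&=\vect(X)^{T}\,(\bp\otimes B\otimes\bq^{T})\,\vect(X).\label{kron2}
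\end{align}
Indeed, in row $(i,j)$ and column $(g,h)$ these two Kronecker products have the entries $b_{ig}p_jq_h$ and $p_ib_{jg}q_h$.

\section{Contributions}

First, we reduce the Hessian recursion to one application of the chain rule. With its time steps stacked, a recurrent layer reads $\by=\bc+\cU\bff(\by)$, where $\bc$ collects the weighted input and the bias. Finding $\by$ from $\bc$ takes $t$ nested steps, but $\bc=\by-\cU\bff(\by)$ is explicit. We therefore take $\by$ as the independent variable. If $\phi$ is the loss as a function of $\bc$, and $\psi$ is the loss as a function of the output of the layer, then
\[
\phi\bigl(\by-\cU\bff(\by)\bigr)=\psi\bigl(\bff(\by)\bigr).
\]
Formula \eqref{chain} applies to both sides, and the resulting equation is the recursion. No multipliers have to be chosen and no second variation of a state arises. There is also no induction over time and no derivative of a matrix inverse.

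Second, we correct the statement. Theorem 2 of \cite{Naumov2017} cannot be proved as printed, as three examples in Section \ref{sec:hessian} show. Our Theorem \ref{thm:rnn} computes the same three Hessians for every depth, width, time step and activation function. It confirms the form
\[
H_w^{(k,t)}=\sum_{s=1}^{t}\sum_{\zeta=1}^{t}\tilde C^{(k)}_{s\zeta}\otimes\bigl(\bz^{(k-1,s)}\bz^{(k-1,\zeta)T}\bigr)
\]
and the propagation of the coefficients by products of the type $W^{T}AW$. However, the propagated matrices must have a block for every pair of time steps, and $H_u$ has a further term.

The simplification we claim is the use of the identity above. Its mechanism is implicit differentiation, which also underlies the adjoint method, and our vectors $\bv$ are the multipliers of that method. Explicit inverses of autoregressive maps are familiar from normalizing flows \cite{Kingma2016}. The passage to Kronecker products is as in \cite{Botev2017} and, for shared convolutional weights, \cite[Theorem 2.1]{Ren2021}. Terms shaped like our additional one appear in \cite{Bakker2018}. The proofs below rely on none of these results.

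\section{Feedforward Neural Network (FNN)}

This section recalls the known argument \cite{Botev2017,Dangel2020} in the form that we extend. Its results are also the case $t=1$ of Section \ref{sec:rnn}, which does not depend on it.

\subsection{Forward Propagation}

For an input $\bz^{(0)}$ and a target $\bz^{*}$, the network and its loss are
\begin{equation}
\by^{(k)}=W^{(k)}\bz^{(k-1)}+\bb^{(k)},\qquad \bz^{(k)}=\bff(\by^{(k)}),\qquad
\cE=\tfrac12\|\bz^{*}-\bz^{(l)}\|_2^{2},
\label{fnn}
\end{equation}
with $k=1,\dots,l$. Write $J^{(k)}=\diag(\bff'(\by^{(k)}))$. Let $\phi_k$ and $\psi_k$ be the loss as a function of $\by^{(k)}$ and of $\bz^{(k)}$, respectively. Then
\begin{equation}
\phi_k(\by)=\psi_k(\bff(\by)),\qquad \psi_{k-1}(\bz)=\phi_k(W^{(k)}\bz+\bb^{(k)}).
\label{fnn-id}
\end{equation}
Changing the parameters of level $k$ by $\Delta W,\Delta\bb$ turns the loss into
\begin{equation}
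\phi_k\bigl(\by^{(k)}+\Delta W\bz^{(k-1)}+\Delta\bb\bigr).
\label{fnn-shift}
\end{equation}

\subsection{Backward Propagation}

\begin{Lemma}\label{lem:fnn}
The network \eqref{fnn} has gradients $G_w^{(k)}=\bv^{(k)}\bz^{(k-1)T}$ and $G_b^{(k)}=\bv^{(k)}$, where
\[
\bv^{(k)}=J^{(k)}\bg^{(k)},\qquad \bg^{(l)}=\bz^{(l)}-\bz^{*},\qquad \bg^{(k-1)}=W^{(k)T}\bv^{(k)}.
\]
\end{Lemma}

\begin{proof}
Put $\bv^{(k)}=\nabla\phi_k(\by^{(k)})$ and $\bg^{(k)}=\nabla\psi_k(\bz^{(k)})$, and differentiate \eqref{fnn-id} and \eqref{fnn-shift}.
\end{proof}

\subsection{Hessian and Second Order Effects}

\begin{Theorem}\label{thm:fnn}
The network \eqref{fnn} has Hessians $H_w^{(k)}=A^{(k)}\otimes(\bz^{(k-1)}\bz^{(k-1)T})$ and $H_b^{(k)}=A^{(k)}$, where
\begin{gather*}
A^{(k)}=J^{(k)}C^{(k)}J^{(k)}+\diag\bigl(\bg^{(k)}\circ\bff''(\by^{(k)})\bigr),\\
C^{(l)}=I,\qquad C^{(k-1)}=W^{(k)T}A^{(k)}W^{(k)}.
\end{gather*}
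\end{Theorem}

\begin{proof}
Put $A^{(k)}=\nabla^{2}\phi_k(\by^{(k)})$ and $C^{(k)}=\nabla^{2}\psi_k(\bz^{(k)})$. The chain rule \eqref{chain} turns \eqref{fnn-id} into the recursion. The Hessians are read from the quadratic Taylor term of \eqref{fnn-shift}, using \eqref{kron1}.
\end{proof}

In \cite{Naumov2017} the matrix $JCJ$ is written $C\circ F$, with $F=\bff'\bff'^{T}$. Theorem 1 there differs from ours by two slips, which occur in its statement but not in its proof. It starts from $C^{(l)}=I\circ F^{(l)}$, which gives $H_b=16$ instead of $4$ for a single neuron with $f(y)=2y$. It also propagates $\bg\circ\bff''$ where $\bg\circ\bff'$ is needed. For example, take two scalar layers with $f(y)=(e^{2y}-1)/2$ and
\[
\cE=\tfrac12\bigl(1+f(f(b))\bigr)^{2}=\tfrac12+b+\tfrac52b^{2}+O(b^{3}).
\]
At $b=0$ the printed recursion gives $H_b^{(1)}=7$ instead of $5$.

\section{Recurrent Neural Network (RNN)}\label{sec:rnn}

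\subsection{Forward Propagation}

For inputs $\bz^{(0,s)}$ and initial states $\bz^{(k,0)}=\mathbf{0}$, the network and its loss at time $t$ are
\begin{equation}
\begin{gathered}
\by^{(k,s)}=W^{(k)}\bz^{(k-1,s)}+U^{(k)}\bz^{(k,s-1)}+\bb^{(k)},\qquad \bz^{(k,s)}=\bff(\by^{(k,s)}),\\
\cE^{(t)}=\tfrac12\|\bz^{(*,t)}-\bz^{(l,t)}\|_2^{2}.
\end{gathered}
\label{rnn}
\end{equation}
We fix $t$ and omit it from the auxiliary quantities. A vector without a time index stacks the steps $s=1,\dots,t$, so that $\by^{(k)},\bz^{(k)}\in\mathbb{R}^{tm}$. The bias $\bb^{(k)}$ keeps its length $m$. For a $tm\times tm$ matrix $B$, we denote its $m\times m$ blocks by $B_{s\zeta}$.

Let $S$ be the $t\times t$ matrix with ones on the first subdiagonal and zeros elsewhere, and let $\mathbf{1}\in\mathbb{R}^{t}$ be the vector of ones. With $\cW^{(k)}=I_t\otimes W^{(k)}$ and $\cU^{(k)}=S\otimes U^{(k)}$, level $k$ becomes
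\begin{equation}
\by^{(k)}=\bc^{(k)}+\cU^{(k)}\bff(\by^{(k)}),\qquad \bc^{(k)}=\cW^{(k)}\bz^{(k-1)}+\mathbf{1}\otimes\bb^{(k)}.
\label{stacked}
\end{equation}
For any vector in place of $\bc^{(k)}$, the first equation has exactly one solution, found one time step after another.

Let $\phi_k(\bc)$ be the loss when $\bc^{(k)}$ is replaced by an arbitrary $\bc$. Let $\psi_k(\bz)$ be the loss when the output $\bz^{(k)}$ is replaced by an arbitrary $\bz$. Thus
\begin{equation}
\psi_l(\bz)=\tfrac12\|\bz^{(*,t)}-(\be_t^{T}\otimes I)\bz\|_2^{2},\qquad
\psi_{k-1}(\bz)=\phi_k(\cW^{(k)}\bz+\mathbf{1}\otimes\bb^{(k)}).
\label{between}
\end{equation}
Every $\by\in\mathbb{R}^{tm}$ is the solution that belongs to $\bc=\by-\cU^{(k)}\bff(\by)$. Hence, for all $\by$,
\begin{equation}
\boxed{\ \phi_k\bigl(\by-\cU^{(k)}\bff(\by)\bigr)=\psi_k\bigl(\bff(\by)\bigr).\ }
\label{identity}
\end{equation}

Write $J^{(k)}=\diag(\bff'(\by^{(k)}))$. At $\by^{(k)}$, the inner map on the left has the unit lower triangular Jacobian $I-\cU^{(k)}J^{(k)}$. We set
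\[
R^{(k)}=\bigl(I-\cU^{(k)}J^{(k)}\bigr)^{-1}.
\]

The function $\phi_k$ also describes a change of parameters. Add $\Delta W,\Delta U,\Delta\bb$ to those of level $k$, and let $\hat\by,\hat\bz$ be the new states of this level, with $\hat\bz^{(0)}=\mathbf{0}$. By \eqref{rnn},
\begin{equation}
\hat\by-\cU^{(k)}\bff(\hat\by)=\bc^{(k)}+\bd,\qquad
\bd^{(s)}=\Delta W\bz^{(k-1,s)}+\Delta U\hat\bz^{(s-1)}+\Delta\bb,
\label{shift}
\end{equation}
where $\cU^{(k)}$ is the unchanged matrix and the superscripts on $\bd$ and $\hat\bz$ denote time. The function $\psi_k$ does not involve the parameters of level $k$. So by \eqref{identity} the new loss is exactly $\phi_k(\bc^{(k)}+\bd)$.

\subsection{Backward Propagation (Through Time)}

\begin{Lemma}\label{lem:rnn}
The network \eqref{rnn} has gradients
\[
G_w^{(k,t)}=\sum_{s=1}^{t}\bv^{(k,s)}\bz^{(k-1,s)T},\qquad
G_u^{(k,t)}=\sum_{s=1}^{t}\bv^{(k,s)}\bz^{(k,s-1)T},\qquad
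G_b^{(k,t)}=\sum_{s=1}^{t}\bv^{(k,s)},
\]
where the stacked vectors are determined, backward in level and time, by
\begin{equation}
\bv^{(k)}=J^{(k)}\bg^{(k)},\qquad
\bg^{(k)}=\cU^{(k)T}\bv^{(k)}+
\begin{cases}
\be_t\otimes(\bz^{(l,t)}-\bz^{(*,t)}), & k=l,\\
\cW^{(k+1)T}\bv^{(k+1)}, & k<l.
\end{cases}
\label{bptt}
\end{equation}
\end{Lemma}

\begin{proof}
Put
\begin{equation}
\bv^{(k)}=\nabla\phi_k(\bc^{(k)}),\qquad \bg^{(k)}=\cU^{(k)T}\bv^{(k)}+\nabla\psi_k(\bz^{(k)}).
\label{vg}
\end{equation}
With the index $k$ dropped, the gradient of \eqref{identity} reads $(I-\cU J)^{T}\bv=J\nabla\psi$, that is, $\bv=J\bg$. The gradient of \eqref{between} gives the two cases in \eqref{bptt}. To first order the loss changes by $\bv^{T}\bd$, and to that order $\hat\bz$ may be replaced by $\bz^{(k)}$ in \eqref{shift}. This gives the three gradients.
\end{proof}

\subsection{Hessian and Second Order Effects (Through Time)}\label{sec:hessian}

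\begin{Theorem}\label{thm:rnn}
At every level $k$ and time $t$, the network \eqref{rnn} has Hessians
\begin{align}
H_w^{(k,t)}&=\sum_{s=1}^{t}\sum_{\zeta=1}^{t}\tilde C^{(k)}_{s\zeta}\otimes\bigl(\bz^{(k-1,s)}\bz^{(k-1,\zeta)T}\bigr),\label{Hw}\\
H_u^{(k,t)}&=\sum_{s=1}^{t}\sum_{\zeta=1}^{t}\tilde C^{(k)}_{s\zeta}\otimes\bigl(\bz^{(k,s-1)}\bz^{(k,\zeta-1)T}\bigr)+K^{(k)}+K^{(k)T},\label{Hu}\\
H_b^{(k,t)}&=\sum_{s=1}^{t}\sum_{\zeta=1}^{t}\tilde C^{(k)}_{s\zeta}.\label{Hb}
\end{align}
Here, with $\bv^{(k)}$ and $\bg^{(k)}$ from \eqref{bptt},
\begin{gather}
\tilde C^{(k)}=R^{(k)T}A^{(k)}R^{(k)},\qquad
A^{(k)}=J^{(k)}C^{(k)}J^{(k)}+\diag\bigl(\bg^{(k)}\circ\bff''(\by^{(k)})\bigr),\label{rec1}\\
C^{(l)}=\be_t\be_t^{T}\otimes I,\qquad C^{(k-1)}=\cW^{(k)T}\tilde C^{(k)}\cW^{(k)},\label{rec2}\\
K^{(k)}=\sum_{1\le\zeta<s\le t}\bv^{(k,s)}\otimes\bigl(J^{(k)}R^{(k)}\bigr)_{s-1,\zeta}\otimes\bz^{(k,\zeta-1)T}.\label{K}
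\end{gather}
\end{Theorem}

\begin{proof}
Put $\tilde C^{(k)}=\nabla^{2}\phi_k(\bc^{(k)})$ and $C^{(k)}=\nabla^{2}\psi_k(\bz^{(k)})$. Then \eqref{rec2} is the Hessian of \eqref{between}. Drop the index $k$ from stacked quantities. By \eqref{chain}, the Hessian of \eqref{identity} is
\[
R^{-T}\tilde CR^{-1}-\diag\bigl((\cU^{T}\bv)\circ\bff''(\by)\bigr)=JCJ+\diag\bigl(\nabla\psi\circ\bff''(\by)\bigr).
\]
In view of \eqref{vg}, this is \eqref{rec1}.

It remains to substitute \eqref{shift} into Taylor's formula
\begin{equation}
\phi(\bc+\bd)=\phi(\bc)+\bv^{T}\bd+\tfrac12\sum_{s,\zeta}\bd^{(s)T}\tilde C_{s\zeta}\,\bd^{(\zeta)}+o(\|\bd\|^{2}).
\label{taylor}
\end{equation}
If only $W$ changes, then $\bd^{(s)}=\Delta W\bz^{(k-1,s)}$, and \eqref{kron1} gives \eqref{Hw}. If only $\bb$ changes, then $\bd^{(s)}=\Delta\bb$, which gives \eqref{Hb}.

If only $U$ changes, by $X$, then $\bd=(S\otimes X)\hat\bz$ has linear part $\bd_0=(S\otimes X)\bz$. Linearizing \eqref{shift} gives $\hat\by-\by=R\bd_0+o(\|X\|)$, and therefore
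\[
\bd=\bd_0+(S\otimes X)JR\,\bd_0+o(\|X\|^{2}).
\]
The part of \eqref{taylor} that is quadratic in $X$ is thus
\[
\tfrac12\sum_{s,\zeta}\bigl(X\bz^{(k,s-1)}\bigr)^{T}\tilde C_{s\zeta}\bigl(X\bz^{(k,\zeta-1)}\bigr)
+\sum_{\zeta<s}\bv^{(k,s)T}X\,(JR)_{s-1,\zeta}\,X\bz^{(k,\zeta-1)},
\]
where we used that $JR$ is block lower triangular. By \eqref{kron1} and \eqref{kron2}, this is half the quadratic form of the symmetric matrix on the right of \eqref{Hu}.
\end{proof}

The proof uses $\psi_l$ only through its gradient and Hessian. It therefore covers any twice differentiable loss of the output sequence, including a sum over time steps. Only the starting values in \eqref{bptt} and \eqref{rec2} change.

We now compare Theorem \ref{thm:rnn} with the printed statement. The finite series $R=\sum_{j<t}(\cU J)^{j}$ shows that $R_{ss}=I$ and
\[
R_{is}=U\diag\bigl(\bff'(\by^{(k,i-1)})\bigr)\cdots U\diag\bigl(\bff'(\by^{(k,s)})\bigr)\qquad(i>s).
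\]
For $i=t$ these are the products used in \cite[Theorem 2]{Naumov2017}. That theorem asserts \eqref{Hw}--\eqref{Hb} without $K$, and with
\begin{equation}
R_{ts}^{T}\,A^{(k,t)}R_{t\zeta}\qquad\text{in place of}\qquad
\tilde C_{s\zeta}=\sum_{i,j}R_{is}^{T}A_{ij}R_{j\zeta},
\label{printed}
\end{equation}
for a certain $m\times m$ matrix $A^{(k,t)}$. Each of the following examples contradicts it for every choice of $A^{(k,t)}$.

\paragraph{Curvature at earlier times.}
Take $l=m=1$, $n=t=2$, $f(y)=e^{y}-1$, $U=1$, $b=0$, inputs $\be_1,\be_2$ and target $-1$. For $W=(w_1,w_2)$,
\[
\cE^{(2)}=\tfrac12\exp\bigl(2w_2+2e^{w_1}-2\bigr),\qquad\text{so}\qquad
H_w=\begin{bmatrix}3&2\\2&2\end{bmatrix}\quad\text{at }W=0.
\]
The printed formula has four equal entries, because $R_{21}=R_{22}=1$. Theorem \ref{thm:rnn} gives $A=\diag(1,2)$ and the correct matrix.

\paragraph{Paths through a higher level.}
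Take two scalar layers with $f(y)=\max(0,y)$, $t=2$ and inputs $1,0$. Let $(W,U,b)$ be $(w,0,1)$ on the first level and $(1,1,0)$ on the second. Near $w=0$ all arguments of $f$ are positive and $z^{(2,2)}=w+2$, so $H_w^{(1,2)}=1$. The printed formula gives $0$, since each of its terms contains either $U^{(1)}=0$ or the second input. The gradient formula of \cite[Lemma 2]{Naumov2017} fails here for the same reason, unless the target equals $2$.

\paragraph{Repeated use of the feedback matrix.}
Take $l=n=1$, $m\ge2$, $t=3$, $f(y)=y$, $W=\be_1$, $\bb=\mathbf{0}$, inputs $1,0,0$ and target $\be_1$. Then
\[
\cE^{(3)}=\tfrac12\|\be_1-U^{2}\be_1\|_2^{2}=\tfrac12-\sum_{j=1}^{m}u_{1j}u_{j1}+O(\|U\|^{4}).
\]
At $U=0$ the nonzero $m\times m$ blocks of $H_u$ are $-2\be_1\be_1^{T}$ and, for $j\ge2$, the matrices $-\be_j\be_1^{T}$ and $-\be_1\be_j^{T}$. This agrees with $K=-\be_1\otimes I\otimes\be_1^{T}$. In the printed formula every block is a multiple of $\be_1\be_1^{T}$. Moreover, the blocks of $H_u$ span a space of dimension $2m-1$. Hence for $m\ge6$ it is not a sum of $t^{2}=9$ Kronecker products of any $m\times m$ matrices.

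\medskip
The printed formulas for $H_w$ and $H_b$ do hold at the last level of a network of rectified linear units.

\begin{Corollary}
Let $f(y)=\max(0,y)$, and suppose that no component of any $\by^{(k)}$ is zero. Then $H_w^{(k,t)}$ and $H_b^{(k,t)}$ are positive semidefinite. For $k=l$ the two expressions in \eqref{printed} agree, with $A^{(l,t)}=\diag(\bff'(\by^{(l,t)}))$.
\end{Corollary}

\begin{proof}
Since $\bff''=\mathbf{0}$, each step of \eqref{rec1} and \eqref{rec2} has the form $B\mapsto Q^{T}BQ$. So every $\tilde C^{(k)}$ is positive semidefinite, and \eqref{taylor} gives the first claim. All blocks of $A^{(l)}=J^{(l)}C^{(l)}J^{(l)}$ vanish except the last diagonal one, which is $(J^{(l)}_{tt})^{2}=J^{(l)}_{tt}$.
\end{proof}

The corollary does not extend to $H_u$. One such neuron with $W=1$, $b=0$, inputs $1,0,0$ and target $4$ has $\cE^{(3)}=\frac12(4-u^{2})^{2}$ for $u>0$, so $H_u=-2$ at $u=1$.

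Theorem \ref{thm:rnn} also determines the eigenvalues of the weight Hessian. Let $Z$ have columns $\bz^{(k-1,s)}$ and let $P$ have block rows $I_m\otimes\bz^{(k-1,s)T}$, for $s=1,\dots,t$. Then \eqref{Hw} says $H_w^{(k,t)}=P^{T}\tilde C^{(k)}P$, and $PP^{T}=Z^{T}Z\otimes I_m$. So the nonzero eigenvalues of $H_w^{(k,t)}$, with multiplicity, are those of the $tm\times tm$ matrix $\tilde C^{(k)}(Z^{T}Z\otimes I_m)$. For $t=1$ this matrix is $\|\bz^{(k-1)}\|_2^{2}A^{(k)}$.

\section{Conclusion}

Taking the states of a recurrent layer as independent variables replaces the feedforward identity $\phi(\by)=\psi(\bff(\by))$ by $\phi(\by-\cU\bff(\by))=\psi(\bff(\by))$. The recurrent gradient and Hessian recursions then follow from the same chain rule as the feedforward ones. This proves the $t^{2}$-term Kronecker structure announced in \cite{Naumov2017} for the weights and bias, with corrected coefficients. For the feedback matrix that structure fails, and \eqref{K} supplies the missing term.

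\end{document}
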